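# Inferring choices over many states: A threshold for the natural extension of random assessments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many past choices the natural extension needs when the number $d$ of states is large. The choices are made from Gaussian menus of fixed size by a regular model, one whose lower and upper expectations are of the same order as a uniform average. For maximality with any such credal set, and for a fixed number of separated ones, a single Gaussian integral gives, up to constants, the threshold at which the natural extension passes from rejecting almost nothing to reproducing almost every choice. The threshold is of order $d^{(s+3)/2}$ for non-degenerate credal sets of fixed dimension $s$, and can be superpolynomial for an almost precise $\epsilon$-contamination. We also give a sound algorithm that solves polynomially many linear programs. For regular models whose mass functions form a union of boundedly many credal sets, either this algorithm reaches any fixed accuracy from polynomially many choices, or polynomially many choices leave the natural extension itself asymptotically vacuous along a subsequence of dimensions.

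## 1. Introduction

A decision-maker who entertains several probability distributions can often only reject some of the options on offer, without naming a best one. Maximality and E-admissibility are the best-known rules of this kind [3], and coherent choice functions [2] give them a common language. In that language, a record of past choices has a natural extension, which rejects an option from a new menu precisely when the record and coherence force it to.

Decadt, Erreygers and De Bock [1] turned this notion into an algorithm and tested it on random menus over four states; see [4] for a counterpart under E-admissibility. They found that its cost depends heavily on imprecision, and asked how it scales with other parameters, among them the number $d$ of states. For large $d$, two questions decide whether the approach can work. How many past choices are needed before the natural extension rejects anything? And can that many be processed, given that the generator of [1] may grow exponentially with their number?

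We study both questions for Gaussian menus of fixed size and regular models (Definition 2.1). Theorem 3.1 gives matching bounds on the number of choices, for maximality with a credal set of any shape and dimension, and for separated finite families of credal sets. It has the following consequences.

- For non-degenerate credal sets of fixed dimension $s$, the threshold is $d^{(s+3)/2}$. Each dimension of imprecision thus costs a factor $\sqrt d$. This also holds for the uniform options used in [1].
- E-admissibility with a fixed number $m$ of random mass functions needs about $d^{(m+2)/2}$ choices from pairs, but only about $d^{3/2}$ choices from triples.
- Contaminating the uniform distribution with weight $d^{-3/4}$ changes a vanishing fraction of the choices, yet raises the threshold from $d^{3/2}$ to $\exp(\Theta(\sqrt d\log d))$.

Theorem 4.3 addresses computation. For a class of regular models that includes maximality and E-admissibility with a credal set, it shows that linear programming suffices whenever polynomially many choices do.

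The closest earlier results that we know of concern convex hulls of random points, which correspond to choices from pairs. Hayakawa, Lyons and Oberhauser [5] locate the number of points needed to capture a given vector within a factor of order $d$, in terms of its Tukey depth. Random cones in a half-space [6] and in a wedge [7] have been analysed in fixed dimension. Kabluchko [8] showed that Poisson polyhedra with tail exponent $\alpha$ have of order $d^{1+\alpha/2}$ vertices on average. These are the exponents above, and together with [6] his result anticipates the precise case in an iterated limit. We have to deal with cones of arbitrary shape, and with the disjunctions that choices from larger menus express. Rules that may abstain but never err are also studied in learning theory [9].

Section 2 sets up the problem. Section 3 establishes the threshold, and Section 4 develops the algorithm. In Section 5 we evaluate the threshold for the types of model considered in [1]. Section 6 concludes.

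## 2. Choice functions and random assessments

### 2.1. The natural extension

An option is a vector in $\mathbb R^d$, and $|u|$ is its Euclidean norm. We write $u>0$ if $u\ge0$ and $u\ne0$. A set $D$ of desirable options is *coherent* if it is closed under addition and positive scaling, contains every $u>0$, and does not contain $0$. We let $\mathcal N(G)$ be the set of positive linear combinations of elements of $G\cup\{u:u>0\}$. For finite $G$, membership of $\mathcal N(G)$ is decided by a linear program [1, Section 4].

An *assessment* $\mathcal A$ consists of pairs $(V,W)$, each stating that the options in $W$ are rejected from $V\cup W$. Call $D$ *compatible* if it is coherent and meets $V-w$ for all $(V,W)\in\mathcal A$ and $w\in W$. By [1, Section 3], the natural extension $C_{\mathcal A}$ satisfies, for $u\in A$,
$$
u\notin C_{\mathcal A}(A)\iff\text{every compatible }D\text{ meets }A-u.\tag{1}
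$$
No rule whose rejections follow from $\mathcal A$ and coherence alone can reject more.

### 2.2. Models and menus

We multiply all mass functions by $\sqrt d$, which affects no choice. With $\mathbf e=d^{-1/2}(1,\dots,1)$, they then form the simplex $\Delta=\{p\ge0:p\cdot\mathbf e=1\}$. A *credal set* is a non-empty compact convex $P\subseteq\Delta$. We put
$$
\underline{\mathrm E}_P(u)=\min_{p\in P}p\cdot u,\qquad\|u\|_P=\max_{p\in P}|p\cdot u|,\qquad D_P=\{u:\underline{\mathrm E}_P(u)>0\text{ or }u>0\}.
$$
A *model* $\mathcal E$ is a non-empty family of credal sets. Its choice function $C_{\mathcal E}$ rejects $u$ from $A$ if $D_P$ meets $A-u$ for every $P\in\mathcal E$. One credal set gives maximality, and a family of singletons gives E-admissibility. Throughout, $Q$ is the closed convex hull of $\bigcup\mathcal E$, and $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$.

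**Definition 2.1.** For $B\ge1$, a model is *$B$-regular* if $\mathbb E\|g\|_Q\le B$.

Regularity implies that $|q|\le2B$ for all $q\in Q$, so it excludes mass functions that are concentrated on few states. It puts no bound on the dimension of a credal set or on its number of extreme points.

**Definition 2.2.** For $k\ge2$ and $\theta>0$, a finite model is *$(k,\theta)$-separated* if, for every $p\in\Delta$, all its members but one can be divided into at most $k-2$ groups whose convex hulls have distance at least $3\theta$ from $p$.

A single credal set is always separated. So are $m$ credal sets at mutual distance at least $6\theta$, if $k\ge m+1$. Conversely, taking $p$ in a member shows that the members of a separated model are at mutual distance at least $3\theta$.

**Running Example 2.3.** The experiments in [1] use one mass function (lin), three singletons (adm), the hull of four mass functions (max), and three such hulls (imp). Draw the $n$ mass functions involved independently and uniformly from $\Delta$, and let $d\to\infty$. By the law of large numbers, their Gram matrix tends in probability to the matrix with diagonal entries $2$ and other entries $1$. So its eigenvalues lie in $[1/2,n+2]$ with probability tending to one. The model is then regular, with $B$ depending only on $n$.

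It is also $(3,\theta)$-separated for $\theta=1/(10n)$. Otherwise some $p$ would lie within $3\theta$ of points $y_1,\dots,y_m$, where $y_i$ is a mixture that does not use the $i$th member. But $y_1$ gives weight at least $1/n$ to an extreme point of some member $i$, so $|y_1-y_i|\ge1/(n\sqrt2)>6\theta$, a contradiction. ◊

Fix $k\ge2$. A *random menu* consists of $k$ independent options with law $\gamma$, which we sometimes list as $(x_0,\dots,x_{k-1})$. Given independent random menus $A_1,\dots,A_\ell$ and $A$, we use the assessment
$$
\mathcal A=\{(C_{\mathcal E}(A_i),A_i\setminus C_{\mathcal E}(A_i)):1\le i\le\ell\}
$$
to choose from $A$. Every $D_P$ with $P\in\mathcal E$ is compatible [1, Section 3], so $C_{\mathcal E}(A)\subseteq C_{\mathcal A}(A)$.

The *margin* of $u\in A$ is
$$
\mu(u,A)=\inf_{P\in\mathcal E}\ \max_{v\in A\setminus\{u\}}\underline{\mathrm E}_P(v-u).
$$
An option with positive margin is rejected, and a rejected option has non-negative margin. Adding $t\mathbf e$ to $u$ lowers its margin by exactly $t$. Since $\mathbf e\cdot u$ is standard normal and independent of the rest of a random menu,
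$$
\mathbb P\big(u\notin C_{\mathcal E}(A),\ \mu(u,A)\le t\big)\le t\qquad(t>0).\tag{2}
$$

### 2.3. Tools

The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $d$, $\ell$ or the parameter $\tau$ below. We use Chernoff bounds, the estimate $\mathbb P(|g|>2\sqrt d)\le e^{-d/2}$, and the following facts.

- **(T1)** If $S=-S$, then $\gamma(S+\xi)\ge e^{-|\xi|^2/2}\gamma(S)$. This follows by averaging the densities at $\xi+x$ and $\xi-x$.
- **(T2)** Symmetric convex sets are positively correlated under a centred Gaussian law [10]. Hence so are even log-concave functions.
- **(T3)** For all $c,K$ there is a $K'$ with the following property. If a family of events has VC dimension at most $Kd$, and each event has probability at least $c$, then $K'd$ independent samples hit all of them, except with probability $e^{-d}$ [11].

Prékopa's theorem that marginals of log-concave functions are log-concave, the Blaschke–Santaló inequality and the Gaussian isoperimetric inequality can be found in [12].

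## 3. The threshold

For a credal set $P$ and $\tau>0$, let
$$
L_P(\tau)=\frac{d}{\mathbb E\exp(-d\,\|g\|_P^2/\tau^2)},\qquad L(\tau)=\sup_{P\in\mathcal E}L_P(\tau).
$$
The denominator is a smoothed probability that two options are nearly tied under all mass functions in $P$ at once. So $L_P$ measures how long it takes to observe $d$ such near-ties. By Jensen's inequality,
$$
1\le L_P(\tau')/d\le L_P(\tau)/d\le\big(L_P(\tau')/d\big)^{(\tau'/\tau)^2}\qquad(\tau\le\tau').\tag{3}
$$

**Theorem 3.1.** Let $\mathcal E$ be $B$-regular and $0<\tau\le\sqrt d$.

(i) If $\ell\le cL(\tau)$, then $\mathbb P(C_{\mathcal A}(A)\ne A)\le Ke^{-c\tau^2}$.

(ii) If $\mathcal E$ has $m$ members and is $(k,\theta)$-separated, and $\ell\ge KL(\tau)$, then
$$\mathbb P(C_{\mathcal A}(A)\ne C_{\mathcal E}(A))\le K\tau+Ke^{-cd}.$$

The constants depend only on $B$ and $k$, and in (ii) also on $m$ and $\theta$.

The transition therefore takes place between $L(\tau)$ for a large constant $\tau$ and $L(\tau)$ for a small one. The model itself rejects something with probability at least $c$, as one sees by applying (T1) to $\{\|x\|_Q\le2B\}+3B\mathbf e$.

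### 3.1. Too few choices

We look for a mass function that is rarely close to contradicting a past choice, and then show that it can be perturbed in many directions. A credal set need not have a centre of symmetry, so the first step combines a fixed point with a version of the symmetrisation argument of Milman and Pajor [13].

**Lemma 3.2.** For every credal set $P$ and $a>0$ there is a $q\in P$ such that
$$
\mathbb E\big[\mathbb I(\underline{\mathrm E}_P(g)\ge0)\,e^{-(q\cdot g)^2/a}\big]\le\mathbb E\,e^{-\|g\|_P^2/(6a)}.
$$

*Proof.* For $q\in P$ and $r>0$, put $f_r(x)=\mathbb I(\underline{\mathrm E}_P(x)\ge0)e^{-(q\cdot x)^2/r}$ and $I(r)=\int f_r\,d\gamma>0$. Let $\bar g_q$ be the mean of the law $f_{2a}\gamma/I(2a)$. It is continuous in $q$. By Kakutani's fixed-point theorem, we can choose $q$ such that
$$
q\cdot\bar g_q=\max_{p\in P}p\cdot\bar g_q.\tag{4}
$$
As $t^2/r$ is jointly convex in $(t,r)$, Prékopa's theorem gives $I(2a)^2\ge I(a)I(3a)$.

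Draw $g_1,g_2$ independently from $f_{2a}\gamma/I(2a)$, and rotate to $y=(g_1+g_2)/\sqrt2$ and $z=(g_1-g_2)/\sqrt2$. The density of $y$ with respect to $\gamma$ is $f_{3a}F/I(2a)^2$, where
$$
F(y)=e^{-(q\cdot y)^2/(6a)}\int\mathbb I\big(|p\cdot z|\le p\cdot y\text{ for all }p\in P\big)\,e^{-(q\cdot z)^2/(2a)}\,d\gamma(z).
$$
By Prékopa's theorem, $F$ is log-concave. Two applications of Jensen's inequality give
$$
F(\mathbb Ey)\ge e^{\mathbb E\log F(y)}\ge\frac1{\mathbb E[1/F(y)]}\ge\frac{I(2a)^2}{I(3a)}\ge I(a).
$$
Put $t=q\cdot\mathbb Ey$. Since $\mathbb Ey=\sqrt2\,\bar g_q$, Equation (4) gives $p\cdot\mathbb Ey\le t$ for all $p\in P$. Hence
$$
F(\mathbb Ey)\le e^{-t^2/(6a)}\,\mathbb P(\|g\|_P\le t)\le\mathbb E\,e^{-\|g\|_P^2/(6a)}.\qquad\square
$$

The second step uses a volume argument in the manner of Gluskin [14].

**Lemma 3.3.** Let $q\in\Delta$ with $|q|\le2B$, let $b=1/(16B^2)$, and let $0<\sigma\le d^{-1/2}$. Let $G$ be a finite set with $q\cdot h>0$ for all $h\in G$, and suppose that
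$$
\sum_{h\in G}\omega(h)\le\frac{bd}4,\qquad\text{where }\omega(h)=\exp\Big(-\frac{(q\cdot h)^2}{2\sigma^2|h|^2}\Big).\tag{5}
$$
Then independent $u,v\sim\gamma$ satisfy $\mathbb P(v-u\in\mathcal N(G))\le Ke^{-c\sigma^2d^2}$.

*Proof.* Let $J$ be the set of states $j$ with $q_j\ge1/(2\sqrt d)$. The coordinates of $q$ sum to $\sqrt d$, so $\sqrt d/2\le\sum_{j\in J}q_j\le2B\sqrt{|J|}$. Thus $|J|\ge bd$.

By (5), at most $bd/2$ elements of $G$ have $\omega(h)>e^{-1/2}$. Let $Y$ be the space of vectors that are supported on $J$ and orthogonal to these elements. Its dimension $n$ is at least $bd/2$. Consider the symmetric convex body
$$
Z=\{z\in Y:|z\cdot h|\le q\cdot h\text{ for all }h\in G,\ \ |z_j|\le q_j\text{ for all }j\in J\}.
$$
Give $Y$ the centred Gaussian law with covariance $\sigma^2$ times the identity. The constraint for each remaining $h$ has probability at least $1-\omega(h)\ge e^{-2\omega(h)}$. Each coordinate constraint has probability at least $\mathbb P(|N(0,1)|\le1/2)\ge e^{-1}$. By (T2), $Z$ has probability at least $e^{-2d}$, and so
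$$
\operatorname{vol}Z\ge(2\pi\sigma^2)^{n/2}e^{-2d}\ge(c\sigma)^n.
$$
Let $Z^\circ$ be the polar of $Z$ in $Y$. The Blaschke–Santaló inequality gives $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le(2\pi e/n)^n$, whence $\operatorname{vol}Z^\circ\le(K/(\sigma d))^n$.

For $z\in Z$, the vector $q-z$ is non-negative and has non-negative inner product with all of $G$, and hence with all of $\mathcal N(G)$. So if $v-u\in\mathcal N(G)$ and $q\cdot(v-u)\le t$, the projection of $v-u$ on $Y$ lies in $tZ^\circ$. This projection has density at most $1$. For $t=c\sigma d$ with $c$ small, the event therefore has probability at most $2^{-n}$. Finally, $\mathbb P(q\cdot(v-u)>t)\le e^{-ct^2}$ and $\sigma^2d^2\le d$. $\square$

**Proof of Theorem 3.1(i).** Choose $P\in\mathcal E$ with $L_P(\tau)\ge L(\tau)/2$. Put $a=\tau^2/(6d)$ and $\sigma^2=a/(2d)$, and take $q$ from Lemma 3.2.

Let $G$ consist of the differences $h$ between options of the same past menu for which $\underline{\mathrm E}_P(h)>0$. The set $\mathcal N(G)$ is included in $D_P$, and contains every difference within a past menu that belongs to $D_P$. It is therefore compatible.

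The function $\psi(g)=\mathbb I(\underline{\mathrm E}_P(g)>0)\,\omega(g)$ depends only on the direction of $g$, which is independent of $|g|$. The event $|g|^2\le d$ has probability at least $1/2$, and on it $\omega(g)\le e^{-(q\cdot g)^2/a}$. Lemma 3.2 thus gives $\mathbb E\psi(g)\le2d/L_P(\tau)$.

The sum in (5) consists of $\ell$ independent contributions in $[0,k^2]$, one for each menu. Its mean is at most $2k^2\ell d/L_P(\tau)\le bd/8$. So (5) holds except with probability $e^{-cd}$. By (1), a rejection from $A$ requires $v-u\in\mathcal N(G)$ for some distinct $u,v\in A$. Apply Lemma 3.3 to each such pair, noting that $\sigma^2d^2=\tau^2/12$ and $\tau^2\le d$. $\square$

### 3.2. Enough choices

We prove a statement in which the new option set need not be random, and may have any size.

**Proposition 3.4.** Under the assumptions of Theorem 3.1(ii), fix an option set $A$ in the ball of radius $2\sqrt d$ about the origin, and $u\in A$ with $\mu(u,A)\ge16\tau$. Then $\mathbb P(u\in C_{\mathcal A}(A))\le Ke^{-cd}$.

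Its proof needs two lemmas. The first finds, among the random pairs of options, near-ties that are centred on a prescribed direction.

**Lemma 3.5.** Let $P$ be a credal set, $|h|\le8\sqrt d$ and $\underline{\mathrm E}_P(h)\ge16\tau$. There are a $\lambda>0$ and a probability law $\nu$ with
$$
\gamma\otimes\gamma\ge\frac d{5L_P(\tau)}\,\nu
$$
such that, for $(x_0,x_1)\sim\nu$ and $y=x_1-x_0-\lambda h$:

(a) $\underline{\mathrm E}_P(x_1-x_0)>0$;

(b) $(x_0,y)$ has a density, and has the same law as $(-x_0,-y)$;

(c) $\mathbb P(x_0\in S)\ge\gamma(S)$ for every symmetric convex $S$.

*Proof.* Put $\beta(t)=\mathbb P(\|g\|_P<t)$ and $\alpha=d/(2\tau^2)$. Then
$$
\frac d{L_P(\tau)}=\int_0^\infty4\alpha t\,\beta(t)e^{-2\alpha t^2}dt\le2\max_{t>0}\beta(t)e^{-\alpha t^2}.
$$
Fix a maximising $t$ and let $\lambda=\sqrt2\,t/(16\tau)$, so that $\lambda^2|h|^2\le\alpha t^2$. The set
$$
\Sigma=\{(x_0,x):\|x-x_0\|_P<\sqrt2\,t,\ \ |h\cdot x|\le|h|\}
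$$
is symmetric and convex. By (T2), its Gaussian measure is at least $\frac23\beta(t)$.

Let $\nu$ be the law of $(x_0,x+\lambda h)$, where $(x_0,x)$ is standard Gaussian conditioned on $\Sigma$. Then (a) and (b) hold by construction, and (c) follows from (T2). On $\Sigma$, the Gaussian densities at $x+\lambda h$ and at $x$ have ratio at least
$$
e^{-\lambda|h|-\lambda^2|h|^2/2}\ge e^{-1/2-\alpha t^2}.
$$
Hence $\gamma\otimes\gamma\ge\frac23e^{-1/2}\beta(t)e^{-\alpha t^2}\nu$. This suffices, since $e^{-1/2}/3>1/5$. $\square$

We may therefore generate the past menus so that each, independently with probability $d/(5L_P(\tau))$, is drawn from $\nu\otimes\gamma^{k-2}$. We call these menus *planted*.

The second lemma takes care of the remaining options in a menu. Put $T=4B$ and, for $p\in\Delta$,
$$
S_p=\{x:\|x\|_Q\le T,\ |p\cdot x|\le T|p|\}.
$$
This set is symmetric and convex, it contains the unit ball, and $\gamma(S_p)\ge1/2$.

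**Lemma 3.6.** Let $R\subseteq Q$ be empty or a credal set at distance at least $\theta$ from $p\in\Delta$. There is a $\xi$ in the span of $Q$, $p$ and $\mathbf e$, with $|\xi|\le K$, such that all $x_0\in S_p$ and $x\in S_p+\xi$ satisfy $p\cdot(x-x_0)<0$ and $q\cdot(x-x_0)>0$ for every $q\in R$.

*Proof.* For empty $R$, take $\xi=-3Tp/|p|$. Otherwise let $q_0$ be the point of $R$ nearest to $p$. Put $r=|q_0-p|$, $z=(q_0-p)/r$ and $\xi_0=z+(\theta/2-z\cdot q_0)\mathbf e$. Then $|\xi_0|\le K$ and $\underline{\mathrm E}_R(\xi_0)\ge\theta/2$. Moreover,
$$
p\cdot\xi_0=\theta/2-r\le-r/2\le-c|p|,
$$
because $|p|\le r+2B$ and $r\ge\theta$. A large enough constant multiple of $\xi_0$ has the required properties. $\square$

**Proof of Proposition 3.4.** For each $P\in\mathcal E$, pick $h_P\in A-u$ with $\underline{\mathrm E}_P(h_P)\ge16\tau$. For $p\in\Delta$, let $\Omega_p$ be the set of menus $(x_0,\dots,x_{k-1})$ in which $x_0$ has positive margin, although $p\cdot x_0>p\cdot x_i$ for all $i\ge1$. Call $p$ *refuted* if some past menu lies in $\Omega_p$. Each $\Omega_p$ is the intersection of a fixed set with $k-1$ half-spaces of $\mathbb R^{kd}$, so this family has VC dimension at most $Kd$.

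*Step 1.* Suppose that $p$ is at distance at least $\theta$ from every member. By separation, the members form $k-1$ possibly empty groups whose hulls are at distance at least $\theta$ from $p$. Lemma 3.6 gives
$$
\Omega_p\supseteq S_p\times(S_p+\xi_1)\times\dots\times(S_p+\xi_{k-1}).
$$
By (T1), this event has probability at least $c$. Since $\ell\ge Kd$, (T3) shows that all such $p$ are refuted, except with probability $e^{-d}$.

*Step 2.* Fix $P\in\mathcal E$, and plant menus for $P$ and $h_P$. Suppose that $p$ is at distance less than $\theta$ from $P$, and that $p\cdot h_P\le0$. The member left out in Definition 2.2 must then be $P$. Apply Lemma 3.6 to the groups formed by the other members to obtain $\xi_2,\dots,\xi_{k-1}$.

By Lemma 3.5(a), a planted menu lies in $\Omega_p$ as soon as
$$
x_0\in S_p,\qquad p\cdot y<0,\qquad x_i\in S_p+\xi_i\quad(2\le i<k).
$$
By (b) and (c), the first two conditions hold together with probability at least $1/4$. The others are independent of them and have probability at least $c$. If the constant in $\ell\ge KL(\tau)$ is large enough, there are enough planted menus for (T3), except with probability $e^{-cd}$. So all such $p$ are refuted, except with probability $2e^{-cd}$.

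*Step 3.* Assume the conclusions of Step 1, and of Step 2 for all $m$ members. Suppose that some compatible $D$ misses $A-u$, and put
$$
M=\{p\in\Delta:p\cdot h\ge0\text{ for all }h\in D\}.
$$
For every $h\notin D$, separating $h$ from the convex cone $D$ yields a $p\in M$ with $p\cdot h\le0$. In particular, $M$ is non-empty. No $p\in M$ is refuted, because $D$ contains some $x_i-x_0$ whenever $x_0$ is rejected from a past menu.

By Step 1, $M$ is covered by the open $\theta$-neighbourhoods of the members. These are disjoint and $M$ is connected, so $M$ lies in the neighbourhood of a single $P$. As $h_P\notin D$, some $p\in M$ has $p\cdot h_P\le0$. This $p$ is refuted by Step 2, a contradiction. $\square$

**Proof of Theorem 3.1(ii).** By (2), except with probability $K\tau+Ke^{-cd}$, all options in $A$ have norm at most $2\sqrt d$ and all those rejected by $C_{\mathcal E}$ have margin at least $16\tau$. Condition on $A$ and apply Proposition 3.4 to each of the latter. $\square$

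## 4. Computing without the disjunctive generator

The disjunctive generator of [1] combines the alternatives in all the sets $V-w$. The following algorithm keeps the sets with only one alternative, and examines the others one at a time.

> **Algorithm 1.** Try to reject $u$ from $A$, given $\mathcal A$.
>
> 1. Let $G_0=\{v-w:(\{v\},W)\in\mathcal A,\ w\in W\}$.
> 2. For all $(V,W)\in\mathcal A$ and $w\in W$: if $\mathcal N(G_0\cup\{v-w\})$ meets $A-u$ for every $v\in V$, return *reject*.
> 3. Return *keep*.

For past menus of size $k$, this requires at most $\ell k^2|A|$ linear programs of polynomial size. Let $\widehat C_{\mathcal A}(A)$ be the set of options that are kept. For every $(V,W)$ and $w\in W$, a compatible $D$ includes $\mathcal N(G_0\cup\{v-w\})$ for some $v\in V$. So the algorithm is sound on every input: each of its rejections is one that the natural extension makes. In our setting,
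$$
C_{\mathcal E}(A)\subseteq C_{\mathcal A}(A)\subseteq\widehat C_{\mathcal A}(A).
$$
The next result shows that all three usually coincide once $\ell$ is large enough. The model need not be finite or separated.

**Theorem 4.1.** Let $\mathcal E$ be $B$-regular, $0<\tau\le1$ and $\beta=\mathbb P(\|g\|_Q\le\tau)$. If
$$
\ell\ge KL_Q(\tau)+(\beta\tau)^{-3k},
$$
then $\mathbb P(\widehat C_{\mathcal A}(A)\ne C_{\mathcal E}(A))\le K\tau+Ke^{-cd}$. The constants depend only on $B$ and $k$. For maximality, the term $(\beta\tau)^{-3k}$ can be omitted.

For maximality, Algorithm 1 therefore attains the threshold of Theorem 3.1. We first determine what $G_0$ achieves by itself.

**Lemma 4.2.** Fix $h$ with $|h|\le8\sqrt d$ and $\underline{\mathrm E}_Q(h)\ge16\tau$. If $\ell\ge KL_Q(\tau)$, then $\mathbb P(h\notin\mathcal N(G_0))\le Ke^{-cd}$.

*Proof.* Plant menus for $Q$ and $h$. Retain those with $\|x_0\|_Q\le T$ and $\underline{\mathrm E}_Q(-x_i)>T$ for all $i\ge2$. By Lemma 3.5(c), and (T1) with $\xi=-3T\mathbf e$, a planted menu is retained with probability at least $c$. So at least $4d$ menus are retained, except with probability $e^{-cd}$.

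In a retained menu, $x_0$ is rejected because of $x_1$, and each $x_i$ with $i\ge2$ because of $x_0$. Hence $x_1$ alone is chosen, and $\lambda h+y\in G_0$. The vectors $y$ of the retained menus are independent, with a common symmetric density. By Wendel's formula [15], the convex hull of $4d$ of them misses the origin with probability
$$
2^{1-4d}\sum_{i<d}\binom{4d-1}i\le e^{-cd}.
$$
Otherwise $\lambda h$ is a convex combination of elements of $G_0$. $\square$

**Proof of Theorem 4.1.** For maximality, the claim follows from Lemma 4.2 and (2). In general, we find a past menu that resembles the new one, using the link between small balls and covering numbers due to Kuelbs and Li [16].

Let $U=\{x:\|x\|_Q\le\tau\}$ and $r=\sqrt{2\log(1/\beta)}+\sqrt{2\log(1/\tau)}$. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality shows that the Euclidean $r$-neighbourhood of $U$ has measure at least $\Phi(\Phi^{-1}(\beta)+r)\ge1-\tau$.

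Take a maximal family of disjoint translates $\xi+U$ with $|\xi|\le r$. By (T1), it has at most $N=\beta^{-3}\tau^{-2}$ members. The corresponding sets $\xi+3U$ cover the neighbourhood. We can thus partition a set of measure at least $1-\tau-e^{-d/2}$, inside the ball of radius $2\sqrt d$, into at most $N$ cells of $\|\cdot\|_Q$-diameter at most $6\tau$.

Menus then fall into at most $N^k$ product cells. Since $t(1-t)^{\ell/2}\le2/\ell$ on $[0,1]$, a fresh menu shares a cell with one in the second half of the past menus, except with probability
$$
k(\tau+e^{-d/2})+2N^k/\ell\le K\tau+Ke^{-cd}.
$$

Write $A=(x_0,\dots,x_{k-1})$. Replacing $x_0$ by $x_0+28\tau\mathbf e$ changes the law of $A$ by at most $28\tau$ in total variation. So, up to an error of the same order, the options of $A$ have norm at most $2\sqrt d$ and the shifted menu shares a cell with a menu $(y_0,\dots,y_{k-1})$ from the second half.

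Suppose that $\mu(x_0,A)>40\tau$. Then the margin of $y_0$ exceeds $40\tau-28\tau-12\tau=0$, so $y_0$ was rejected. The vectors
$$
h_i=(x_i-x_0)-(y_i-y_0)\qquad(1\le i<k)
$$
satisfy $|h_i|\le8\sqrt d$ and $\underline{\mathrm E}_Q(h_i)\ge28\tau-12\tau=16\tau$. They are independent of the first half of the past menus. Lemma 4.2, applied to that half, puts all of them in $\mathcal N(G_0)$, except with probability $Ke^{-cd}$. Then $x_i-x_0\in\mathcal N(G_0\cup\{y_i-y_0\})$ for every $i\ge1$, and Algorithm 1 rejects $x_0$. Equation (2) and a union bound over the options of $A$ finish the proof. $\square$

We can now compare Algorithm 1 with the full natural extension. The next theorem covers all regular models with boundedly many members, and also regular E-admissibility models with a whole credal set.

**Theorem 4.3.** Fix $B$, $k$ and $m$. For each $d$, let $\mathcal E$ be a $B$-regular model such that $\bigcup\mathcal E=P_1\cup\dots\cup P_m$, for credal sets $P_j$ that need not belong to $\mathcal E$. Put $\Lambda_d=\max_jL_{P_j}(1)$.

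(i) If $\Lambda_d$ is polynomially bounded, then for every $\eta>0$ there is a polynomial $\ell(d)$ such that
$$\limsup_{d\to\infty}\mathbb P(\widehat C_{\mathcal A}(A)\ne C_{\mathcal E}(A))\le\eta.$$

(ii) Otherwise, for every polynomial $\ell(d)$,
$$\liminf_{d\to\infty}\mathbb P(C_{\mathcal A}(A)\ne A)=0.$$

*Proof.* For (i), fix a small $\tau$. Since $\|g\|_Q^2\le\sum_j\|g\|_{P_j}^2$, (T2) and (3) give $L_Q(\tau)\le d(\Lambda_d/d)^{m/\tau^2}$. Also $d/L_Q(\tau)\le\beta+e^{-d}$, so $1/\beta$ is polynomially bounded. Now apply Theorem 4.1.

For (ii), fix $\tau\ge1$, and let $P$ be a $P_j$ that attains $\Lambda_d$. By (3), $L_P(\tau)$ is not polynomially bounded. Put $a=\tau^2/(6d)$ and $\sigma^2=a/(64d)$, and take $q$ from Lemma 3.2.

Each past menu almost surely has a unique option $v$ that maximises $q\cdot v$. It is chosen, because $q$ lies in a member of $\mathcal E$. Let $G$ collect the differences $v-w$, with $w$ rejected from the same menu. Then $\mathcal N(G)\subseteq D_{\{q\}}$ is compatible, and it remains to verify (5). As $\ell$ is polynomial, with probability tending to one all past options have norm at most $2\sqrt d$. We work on this event.

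If $w$ is rejected, then for every $p\in P$ some other option $v'$ in its menu has $p\cdot(v'-w)\ge0$. By the minimax theorem, some mixture $\bar v$ of the other options has $\underline{\mathrm E}_P(\bar v-w)\ge0$. Round its weights to multiples of $1/d$. This gives a mixture $\tilde v$ with $\|\tilde v-\bar v\|_P\le\delta$, where $\delta=4Bk/\sqrt d$. The vector $y=\tilde v-w+\delta\mathbf e$ satisfies $\underline{\mathrm E}_P(y)\ge0$ and $0\le q\cdot y\le q\cdot(v-w)+2\delta$. Therefore
$$
\omega(v-w)\le e^{-2(q\cdot(v-w))^2/a}\le e^{8\delta^2/a}e^{-(q\cdot y)^2/a}\le Ke^{-(q\cdot y)^2/a}.
$$
There are at most $(d+1)^k$ possible rounded weight vectors. For each fixed one, $y$ is Gaussian with mean $\delta\mathbf e$ and covariance $\kappa^2$ times the identity, for some $\kappa\ge1$. On the ball of radius $4\sqrt d+\delta$, the density of $y/\kappa$ with respect to $\gamma$ is at most $e^{\delta(4\sqrt d+\delta)}\le K$.

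Summing over weight vectors and using Lemma 3.2, we find that the sum in (5), restricted to our event, has expectation at most $K\ell(d+1)^kd/L_P(\tau)$. This is $o(d)$ along a subsequence. Markov's inequality and Lemma 3.3 bound the limit inferior in (ii) by $Ke^{-c\tau^2}$. Let $\tau\to\infty$. $\square$

## 5. Varying the model

### 5.1. Credal sets of bounded dimension

Call a credal set *$\rho$-round* if it contains a ball of radius $\rho$ of its own affine hull. Singletons are always $\rho$-round. We write $\asymp$ for equality up to constant factors, and $h_Y$ for the projection of $h$ on a subspace $Y$.

**Corollary 5.1.** Let $\mathcal E$ be $B$-regular with $\rho$-round members, the largest of whose dimensions is $s$. Then, for $0<\tau\le\sqrt d$,
$$
L(\tau)\asymp d^{(s+3)/2}\,\tau^{-(s+1)},
$$
with constants that depend only on $B$, $\rho$ and $s$.

*Proof.* Let $q$ be the centre of such a ball in $P\in\mathcal E$. Let $Y$ and $Y_0$ be the linear spans of $P$ and $P-q$, so that $\dim Y=\dim P+1$. Since $\mathbf e\perp Y_0$ and $q\cdot\mathbf e=1$, the component of $q$ orthogonal to $Y_0$ has norm at least $1$. Hence
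$$
|h_Y|\le|q\cdot h|+(2B+1)|h_{Y_0}|.\tag{6}
$$
We also have $|q\cdot h|+\rho|h_{Y_0}|\le\|h\|_P\le2B|h_Y|$, so $\|h\|_P\asymp|h_Y|$. It remains to use $\mathbb E\,e^{-t|g_Y|^2}=(1+2t)^{-\dim Y/2}$. $\square$

**Running Example 5.2.** The eigenvalue bounds in Running Example 2.3 make all the simplices involved $\rho$-round, for a fixed $\rho$. For $k\ge3$ and fixed accuracy, we obtain the following orders.

| Model | Threshold of the natural extension | Sufficient for Algorithm 1 |
|---|---|---|
| lin | $d^{3/2}$ | $d^{3/2}$ |
| adm | $d^{3/2}$ | $d^{5/2}$ |
| max | $d^3$ | $d^3$ |
| imp | $d^3$ | $d^7$ |

Now take E-admissibility with any fixed number $m$ of random mass functions. For $k=3$, the argument of Running Example 2.3 still gives separation, so the threshold is $d^{3/2}$. By Proposition 3.4, this many triples also suffice to choose from new pairs. On pairs, however, $C_{\mathcal E}$ coincides with maximality for $Q$, which has dimension $m-1$. The threshold for $k=2$ is therefore $d^{(m+2)/2}$. A third option saves a factor $d^{(m-1)/2}$. This also shows that separation cannot be dropped from Theorem 3.1(ii). ◊

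These thresholds do not rely on Gaussian options.

**Proposition 5.3.** For a model with $m$ members as in Corollary 5.1, Theorem 3.1 also holds for options drawn uniformly from $[0,1]^d$, with $d^{(s+3)/2}\tau^{-(s+1)}$ in place of $L(\tau)$. The constants may then also depend on $m$, $\rho$ and $s$.

*Proof.* Rescale the cube to $[-\sqrt3,\sqrt3]^d$. Options then have norm at most $2\sqrt d$, and linear forms in them obey Hoeffding's inequality. Sections of codimension $n$ of the unit cube have volume at most $2^{n/2}$ [17], so every projection of an option has density at most $1$. The proof of Lemma 3.3 therefore applies unchanged.

A projection on a space of bounded dimension is isotropic and log-concave. Its density is thus at least $c$ on a ball of radius $c$ about the origin [18, Section 5], and hence, by log-concavity, at most $Ke^{-c|x|}$. Integrating along lines in the direction $\mathbf e$, within the span of $Q$ and $\mathbf e$, gives (2) with $Kt$ on the right.

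For (i), take $P$ of dimension $s$, take $q$ and $Y$ as in the previous proof, and put $\sigma=\tau/d$. If $\underline{\mathrm E}_P(h)>0$, then $\rho|h_{Y_0}|\le q\cdot h$, so $|h_Y|\le Kq\cdot h$ by (6). For a difference $h$ of two options, it follows that $\psi(h)\le\exp(-cd|h_Y|^2/\tau^2)$. Hence $\mathbb E\psi(h)\le K(\tau/\sqrt d)^{s+1}$, and we conclude as before.

For (ii), only the probability estimates in Steps 1 and 2 of Proposition 3.4 need replacing. Let $Y^*$ be the span of $Q$, $p$, $\mathbf e$ and the $h_P$. Its dimension is bounded. Membership of $\Omega_p$ depends only on the projections of the options on $Y^*$, and is invariant under a common positive scaling.

In Step 1, let these projections range over unit balls about $0,\xi_1,\dots,\xi_{k-1}$. Scale this set by a small constant $\kappa$, so that it lies where the density is at least $c$. This gives $\mathbb P(\Omega_p)\ge c$.

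In Step 2, let $Y$ be the span of $P$ and put $\delta=\tau/(B\sqrt d)$. Proceed as in Step 1, except that now
$$
x_1=x_0+h_P/\sqrt d+y,\qquad|y|\le1,\quad|y_Y|<\delta,\quad p\cdot y<0.
$$
This describes a bounded subset of $\Omega_p$ in $(Y^*)^k$, of volume at least $c\delta^{\dim Y}$. After scaling, it lies in the event
$$
H=\{|(x_1-x_0-\kappa h_P/\sqrt d)_Y|<\kappa\delta\}.
$$
This event does not depend on $p$, and has probability at most $K\delta^{\dim Y}$. So $\mathbb P(\Omega_p\mid H)\ge c$ and $\mathbb P(H)\ge c\delta^{s+1}$. The menus in $H$ can now serve as the planted ones. $\square$

### 5.2. Almost precise contaminations

Consider maximality with the $\epsilon$-contamination of the uniform distribution, $P=(1-\epsilon)\mathbf e+\epsilon\Delta$.

**Corollary 5.4.** Let $\epsilon=d^{-\alpha}$ for a fixed $\alpha>1/2$. The model is regular, with $B$ independent of $d$. With probability tending to one, it chooses from a random menu just as uniform expected utility does. If $\alpha\ge1$, then $L(\tau)$ is polynomially bounded for every fixed $\tau$. If $\alpha<1$, then for every fixed $\tau$,
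$$
\log L(\tau)=\Theta(d^{2-2\alpha}\log d)\qquad(d\to\infty).
$$

*Proof.* Write $|g|_\infty=\max_j|g_j|$, so that $\mathbb E|g|_\infty^2=O(\log d)$. We have $\|g\|_P=\max_j|(1-\epsilon)\,\mathbf e\cdot g+\epsilon\sqrt d\,g_j|$. As $\mathbf e\in P$, this gives
$$
\tfrac12\epsilon\sqrt d\,|g|_\infty\le\|g\|_P\le|\mathbf e\cdot g|+\epsilon\sqrt d\,|g|_\infty.
$$
Regularity follows. So does the agreement with expected utility, since $|\underline{\mathrm E}_P(g)-\mathbf e\cdot g|\le2\epsilon\sqrt d\,|g|_\infty$ tends to zero in probability.

By (T2) and Jensen's inequality,
$$
d/L(\tau)\ge(1+4d/\tau^2)^{-1/2}\exp\big(-2\epsilon^2d^2\,\mathbb E|g|_\infty^2/\tau^2\big),
$$
which yields both upper bounds on $L$. For the lower bound, put $\kappa=\alpha-1/2$. For large $d$, each coordinate has $\mathbb P(g_j^2>\kappa\log d)\ge d^{-\kappa}$. Hence
$$
d/L(\tau)\le\exp(-d^{1-\kappa})+\exp\big(-\kappa\,d^{2-2\alpha}\log d/(4\tau^2)\big).
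$$
The second term dominates, because $1-\kappa>2-2\alpha$. $\square$

So for $1/2<\alpha<1$, after $\exp(o(d^{2-2\alpha}\log d))$ choices, the natural extension still rejects nothing from a new menu, with probability tending to one.

## 6. Conclusion and future work

For regular separated models and Gaussian menus, the natural extension becomes informative once each credal set has produced of order $d$ near-ties. This makes the dimension of a credal set a decisive quantity: a large credal set of low dimension is learned at a polynomial cost, whereas a tiny one of full dimension may not be. In the class of Theorem 4.3, whenever polynomially many choices are enough, linear programming can exploit them without constructing the disjunctive generator.

Several questions remain open. Algorithm 1 attains the threshold for maximality, but for several credal sets our bound for it involves their joint hull, and we do not know whether a sound polynomial-time algorithm can close this gap. We have not determined the threshold for overlapping credal sets, or for mass functions concentrated on few states. Our constants are not optimised, and menus that grow with $d$ would need a separate analysis. Finally, the lower bounds concern what follows from observed rejections and coherence. They leave room for methods that assume more about the model, or that select menus so as to produce near-ties.
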